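# Exact Error Thresholds for Identification with an Infinite Help Word

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how erroneous an infinite help word may be in EX-identification of recursive functions in a Gödel numbering. The word is written in finite alphabets, and an adversary alters its symbols within recursively given limits. Let c be the least number such that, at infinitely many positions, some c help symbols cannot all be altered into one and the same symbol. A team of t machines can identify all recursive functions iff c ≤ 2t+1. The help adds anything to the power of such teams iff c ≤ (t+1)(t+2)/2. For a single machine, the bound c ≤ 3 is also exact for reliable and for refutable identification, although correcting the errors requires c = 2.

**Keywords and phrases** inductive inference, nonconstructive identification, erroneous help, reliability, refutability, teams, bushy trees

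## 1 Introduction

In Gold's model [9], a machine reads the values of a function and must eventually settle on a program for it; see [19] for a survey. No machine does this for all recursive functions. Neither does a finite team of machines of which only one member has to succeed [18].

Two refinements of the model restrict how a machine may fail. A reliable machine [2, 16] never settles on a wrong program. A refuting machine [17, 11] signals explicitly that it rejects its input.

Additional information changes the picture. An upper bound on the least index suffices to identify any recursive function [7], and so does a high oracle [1]. The amount of help needed is studied in [8, 12]. These results assume that the help is correct.

Kucevalovs [15] proposed to require two things at once: tolerance of errors in the help, and reliability or refutability with respect to the input. He constructed a class of non-recursive functions for which error tolerance and refutability are achieved separately, with different kinds of help, and left their combination open. The obstacle he points out is that his refuting machine consults an infinite help word and needs it to be exact.

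If the entries of such a word may be arbitrarily large, recursively bounded additive errors can be removed by scaling. We therefore limit the alphabets and ask how much error the word can bear. The answer depends only on the number c described in the abstract.

| Range of c | Power of t machines with erroneous help |
|---|---|
| c ≤ 2t+1 | All recursive functions |
| 2t+1 < c ≤ (t+1)(t+2)/2 | Some class beyond every finite team without help, but not all recursive functions |
| c > (t+1)(t+2)/2 | Exactly the power of t machines without help |

For instance, suppose that a ternary word is sent and every symbol is replaced by one of the other two. Then c = 3. Any two words can be altered into the same word, so no decoder can distinguish even two messages. Nevertheless, one machine reliably identifies all recursive functions from every alteration of a suitable word. If there are four symbols and each is replaced by one of the other three, no word is of any use to a single machine.

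The closest earlier work concerns k-valued diagonally noncomputable functions, which are alterations of this kind of one particular partial word. Jockusch [13] showed that a 2-valued such function can be computed from any 3-valued one, but not uniformly. Higuchi and Kihara [10] showed that two limit learners can perform this conversion and one cannot; see also [5]. In our problem the word may be chosen freely, and the task is identification. Case, Kaufmann, Kinber and Kummer [3] study another kind of imprecise help, including programs for trees of bounded width that have the target function as a branch.

Our upper bounds start from zero-error list decoding, as in Elias [6]. Our lower bounds use bushy trees, a tool that goes back to Kumabe and is surveyed by Khan and Miller [14]. We know of no earlier determination of either threshold.

## 2 Preliminaries

ℕ is the set of nonnegative integers, and R is the class of total recursive functions. We fix a Gödel numbering φ and write ind(f) for the least index of f ∈ R. All classes to be identified are subsets of R. For a sequence Y, Y[s] is its initial segment of length s, and Y′ is its Turing jump. A set of infinite sequences is *effectively closed* if its complement is a recursively enumerable (r.e.) union of cylinders.

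A *machine* is a total recursive function M with values in ℕ ∪ {?, #}. Its output at step s, on a total function f with help Y, is M(f[s], Y[s]). A machine *without help* has no second argument. Once a machine outputs #, it does so forever, and we say that it *refutes* f.

A machine *converges* if almost all its outputs are the same number. It *identifies* (EX-identifies) f if it converges to an index of f. It *BC-identifies* f if almost all its outputs are indices of f. A *team* identifies a class if each function of the class is identified by some member, and likewise for BC.

We use two standard facts.

**(F1)** There is a machine which, given any b ≥ ind(f), identifies f ∈ R [7]. It keeps the set of programs ≤ b not yet seen to contradict f. Its output is a program that runs these in parallel and returns the first value obtained.

**(F2)** For every algorithm with oracle Y′ there is a total recursive g such that, for all Y and x, if the algorithm returns v on x, then g(x, Y[s]) = v for almost all s. This is the uniform limit lemma.

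The oracle Y′ also decides the ordinary halting problem, uniformly in Y.

## 3 Nonconstructive identification with erroneous help

▶ **Definition 1.** An *error model* Γ specifies, for each position j ∈ ℕ, a finite nonempty set A_j ⊂ ℕ of help symbols. For each a ∈ A_j it specifies a finite nonempty set Γ_j(a) ⊂ ℕ of symbols that may be received in place of a. Complete lists of these sets must be computable from j.

A *help word* is a sequence a with a(j) ∈ A_j for all j. It need not be recursive. A *reading* of a is any sequence Y with Y(j) ∈ Γ_j(a(j)) for all j.

Let c_j be the least number of sets Γ_j(a) whose intersection is empty, or ∞ if all these sets have a common element. The *confusion number* of Γ is

$$c(\Gamma)=\liminf_{j\to\infty}c_j\in\{2,3,\dots,\infty\}.$$

▶ **Definition 2.** A class U is *Γ-identifiable by t machines* if there are machines M_1, …, M_t and a help word a such that, for every reading Y of a and every f ∈ U, some M_i identifies f with help Y.

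Two examples will be used.

* The *exclusion model* X_h, for 2 ≤ h < ∞, has the symbols 0, …, h−1 at every position. A symbol may be received as any symbol other than itself. Here c(X_h) = h.
* The *additive model* is given by recursive functions q and E with 2E(j)+1 ≤ q(j). The symbols at position j are the residues modulo q(j), and each may be shifted by at most E(j) in either direction.

If c(Γ) ≥ 3, then from some position j₀ on, any two symbols can be received as the same symbol. Any two help words that agree below j₀ then have a common reading. Hence a decoder can distinguish only finitely many messages, even in the limit.

## 4 Application of reliability and refutability

▶ **Definition 3.** Suppose that a machine M identifies every f ∈ U from every reading of a help word a.

1. M *reliably Γ-identifies* U if, for every reading of a and every total function f, convergence on f implies identification of f.
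2. M *refutably Γ-identifies* U if, for every reading of a, it refutes every total function outside U.

Omitting the help gives the corresponding notions without help.

Definition 3 is a version of the situation called R-NK-R-EX in [15]. It differs from Definition 2 of that paper, where each biased number serves as a separate piece of help. Here the errors affect one infinite word, of the kind used in [15] for refutation, and the machine reads the whole altered word. Reliability is meant in the classical sense of [2, 16].

## 5 Results

▶ **Theorem 4.** *There is a class V ⊆ R, not BC-identifiable by any finite team without help, such that the following hold for every error model Γ and every t ≥ 1.*

1. *If c(Γ) ≤ 2t+1, then R is Γ-identifiable by t machines. Moreover, for each reading, one member of the team identifies all of R and converges on no other function.*
2. *If c(Γ) ≤ (t+1)(t+2)/2, then V is Γ-identifiable by t machines.*
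3. *If c(Γ) > 2t+1, then not even the class of {0,1}-valued recursive functions is Γ-identifiable by t machines.*
4. *If c(Γ) > (t+1)(t+2)/2, then every class that is Γ-identifiable by t machines is identifiable by t machines without help.*

▶ **Theorem 5.** *Let Γ be an error model.*

1. *If c(Γ) ≤ 3, then R is reliably Γ-identifiable, and some class that is not EX-identifiable without help is refutably Γ-identifiable.*
2. *If c(Γ) ≥ 4, then every class that is (reliably, refutably) Γ-identifiable by one machine is (reliably, refutably) identifiable without help.*

▶ **Corollary 6.** *In the additive model, put ρ_j = (2E(j)+1)/q(j). Then t machines can identify R iff ρ_j ≤ 2t/(2t+1) for infinitely many j. The help increases the power of t machines iff*

$$\rho_j\le 1-\frac{2}{(t+1)(t+2)}$$

*for infinitely many j.*

**Proof.** Each help symbol excludes an arc of (1−ρ_j)q(j) residues, and c_j is the least number of such arcs that cover the cycle. Hence c_j ≤ h iff ρ_j ≤ 1−1/h. Apply Theorem 4. ■

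Thus one machine can use help whose errors range over two thirds of the alphabet, whereas error correction stops at one half.

### 5.1 Lists

A *test* is a finite conjunction of conditions on a sequence y ∈ (ℕ∪{∞})^ℕ. Each condition has the form y(i) = v with v ∈ ℕ∪{∞}, or y(i) ≠ v with v ∈ ℕ.

▶ **Lemma 7.** *Let c(Γ) ≤ h < ∞. There is an oracle algorithm with the following property. For each z ∈ (ℕ∪{∞})^ℕ there is a help word such that each of its readings Y determines a set P of sequences for which:*

1. *z ∈ P and |P| ≤ h−1;*
2. *with oracle Y, the algorithm halts on a test iff no member of P passes that test.*

**Proof.** Split each infinite binary sequence β recursively into infinitely many infinite columns. Let β\*(i) be the position of the first 1 in column i, or ∞ if there is none. Choose α with α\* = z.

The positions j with c_j ≤ h form an infinite recursive set. Effectively assign a different such position to each h-tuple (s_1, …, s_h) of distinct binary strings of equal length. At that position, effectively choose symbols a_1, …, a_h, possibly with repetitions, such that the sets Γ_j(a_r) have empty intersection. The help word contains a_r there if s_r is a prefix of α. Its remaining entries are arbitrary.

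On receiving Y(j), find the least r with Y(j) ∉ Γ_j(a_r) and delete all sequences extending s_r. Let P₀ be the set of binary sequences never deleted. It contains α. Any h distinct sequences have distinct prefixes of some common length, so one of them is deleted. Hence |P₀| ≤ h−1.

Put P = {β\* : β ∈ P₀}. The sequences β for which β\* passes a given test form an effectively closed set. By compactness, the disjointness of this set from P₀ is r.e. in Y, uniformly in the test. ■

With oracle Y′ we can therefore decide whether some member of P passes a test. We can also *find bounds*, in the following sense. Suppose that no member passing a test C has y(i) = ∞. Since P is finite, a search finds b such that no member passes C together with y(i) ≠ 0, …, y(i) ≠ b.

▶ **Lemma 8.** *Let h be finite, with 2 ≤ h ≤ c(Γ). Every class that is Γ-identifiable by t machines is X_h-identifiable by t machines. The same holds for reliable and for refutable identification.*

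**Proof.** Let a be the help word for Γ, and choose j₀ such that c_j ≥ h for j ≥ j₀. Apply Lemma 7 to X_h with z = a. From any reading of the resulting word, we compute a Γ-reading of a as follows.

The first j₀ symbols are fixed in advance. For j ≥ j₀, run the algorithm of Lemma 7 on all tests y(j) = v with v ∈ A_j, until at most h−1 symbols have not been ruled out. These include a(j). Since c_j ≥ h, their sets Γ_j(v) have a common element, which we output.

Simulate the original machines on this reading, repeating their latest outputs while waiting for further symbols. This preserves convergence, divergence, limits and refutation. ■

### 5.2 Upper bounds

**Proof of Theorem 4(1).** Put z(x) = 0 if φ_x is total. Otherwise, let z(x) be one plus the least argument at which φ_x is undefined. For finite v ≥ 1, the halting problem decides whether z(x) = v.

Apply Lemma 7 with h = 2t+1, and fix a reading Y. Define

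$$W_s=\{y\in P:\ y(x)\ne z(x)\text{ for some }x\le s\text{ with }1\le z(x)\le s\},\qquad W=\bigcup_s W_s.$$

Since z ∈ P∖W, we have |W| ≤ 2t−1.

Call (min(y(x), s+1))_{x≤s} the *s-truncation* of y. It determines whether a member y of P lies in W_s. Using Y′, we can list the s-truncations of the members of P, and hence those of the members of W_s. For large s, the latter list has exactly |W| entries.

For k = 0, …, t−1, define the following algorithm with oracle Y′. It first searches for an s at which this list has at least 2k entries. Put Q = P∖W_s. This set contains z and consists of the members of P passing a known test. On input x, the algorithm then distinguishes two cases.

(a) If no y ∈ Q has y(x) = ∞, it finds a bound b on y(x) for y ∈ Q. It answers "total" iff z(x) ∉ {1, …, b}.

(b) Otherwise, it answers "total" iff some y ∈ Q has y(x) = 0.

Take k = ⌊|W|/2⌋. The search succeeds, and |Q ∩ W| ≤ 1. In case (a) the answer is correct because z ∈ Q. For the same reason, it is correct in case (b) when φ_x is total. A wrong answer in case (b) for a non-total φ_x would require two members of Q, with values ∞ and 0 at x. Both would lie in W, which is impossible. So algorithm k decides totality.

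The corresponding team member approximates these answers by (F2). At step s it outputs the least x ≤ s that currently appears total and whose program has not contradicted f[s] within s steps. If there is none, it outputs ?.

For the correct k, every index of f is eventually always eligible, and every other number is eventually always ineligible. This member thus converges to ind(f) if f ∈ R, and does not converge otherwise. ■

**Construction of V.** We use a diagonalization of the kind found in [4, 18]. Let e code a nonempty finite list L_1, …, L_T of partial recursive functions from strings to ℕ. These lists include all teams without help, with ? and # regarded as undefined.

Call L_i *silent above* a string σ if no string τ extending or equal to σ has both L_i(τ) and φ_{L_i(τ)}(|τ|) defined. The halting problem decides this property.

A *state* is a pair (σ, D) with D ⊆ {1, …, T}. A *move* from this state is the numerical code of a pair (σ′, i) such that σ′ extends or equals σ, i ∉ D, and L_i is silent above σ′. It leads to the state (σ′, D∪{i}).

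Start from (⟨e⟩, ∅) and take the least available move for as long as there is one. This gives moves w_1, …, w_n with n ≤ T, and a final state (σ, D).

Define f_e by extending σ in infinitely many rounds. In each round, treat every i ∉ D in turn: find τ extending or equal to the current string such that φ_{L_i(τ)}(|τ|) halts with some value v, and replace the current string by τ followed by v+1. End the round by appending 0.

All these searches succeed, because no move is available from the final state. Thus f_e ∈ R and f_e(0) = e. An index of f_e is computable from e, w_1, …, w_n.

If i ∉ D, then L_i outputs infinitely many wrong programs on f_e. If i ∈ D, then from σ on it outputs no total program. Hence no finite team BC-identifies V = {f_e : e ∈ ℕ}.

**Proof of Theorem 4(2).** The help word will carry both the number of moves and the moves themselves. We show that t+1 competing answers require one member of P for each answer and one more for each pair of answers.

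Let z contain, for every e, a block of T+1 entries

$$(n,w_1,\dots,w_n,\infty,\dots,\infty).$$

Apply Lemma 7 with h = (t+1)(t+2)/2. Fix a reading Y and a number e. For y ∈ P, write (y_0, …, y_T) for the block of y belonging to e.

The following procedure uses the oracle Y′. It maintains a set J, initially {0, …, T}, and starts at stage 0. At stage i it knows w_1, …, w_i. Call y ∈ P *current* if y_1 = w_1, …, y_i = w_i. Stage i has three steps.

1. For each m ∈ J with m > i, ask whether some current y has y_0 = m and y_{i+1} = ∞. If not, find a bound b on y_{i+1} for the current y with y_0 = m, and check whether a move ≤ b is available from the present state.
   * If one is available, the least such move is w_{i+1}. Go directly to stage i+1.
   * If none is available, delete m from J.
2. If i ∈ J and some current y has y_0 = i, *announce* (w_1, …, w_i).
3. Search, possibly forever, for w_{i+1}. If it is found, go to stage i+1.

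The number n is never deleted from J. Indeed, z is always current, so any bound found for m = n > i is at least w_{i+1}. Consequently the procedure reaches stage n and announces the full sequence of moves there.

Suppose that announcements occur at t+1 stages i_0 < … < i_t. For 0 ≤ u ≤ v ≤ t, we obtain a member y^{u,v} of P as follows.

* If u = v, step 2 of stage i_v gives a member with y_0 = i_v and with y_1, …, y_{i_v} finite.
* If u < v, then step 1 of stage i_u was completed without deleting i_v. This gives a member with y_0 = i_v, with y_1, …, y_{i_u} finite, and with y_{i_u+1} = ∞.

These members are distinct. The entry y_0 determines v, and the position or absence of the first ∞ among y_1, …, y_{i_v} determines u. Hence |P| ≥ (t+1)(t+2)/2 = h, a contradiction.

There are therefore at most t announcements. For k = 1, …, t, consider the algorithm that waits for the kth announcement and computes from it the index described in the construction of V. The kth team member reads e = f(0) and approximates this algorithm by (F2). One member converges to an index of f_e. ■

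### 5.3 Certificates

For the lower bounds, Lemma 8 lets us work in X_h. Fix machines M_1, …, M_t and a help word a with which they identify a class U.

A *node* is a string over {0, …, h−1}. It is *good* if it is a prefix of a reading of a. The *root* is the empty string.

A *tree at σ* is a set of extensions of σ that contains σ and all nodes between σ and any of its elements. Such a tree is *r-bushy* if it is finite and each non-leaf has at least r children in it. A set B of nodes is *r-big above σ* if some r-bushy tree at σ has all its leaves in B.

A tree is *d-thick* if each of its nodes has at least h−d children in it. The following properties are immediate.

* For d < h, a d-thick tree has no leaves, so it has an infinite path.
* The intersection of a d-thick and a d′-thick tree at σ is (d+d′)-thick.
* The good extensions of a good node form a 1-thick tree.

The next lemma is a standard property of bushy trees; cf. [14, Section 2].

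▶ **Lemma 9.** *Let 0 ≤ d < h. A set B is not (d+1)-big above σ iff some d-thick tree at σ is disjoint from B.*

**Proof.** Call a node small if B is not (d+1)-big above it. A small node is outside B, and all but at most d of its children are small. If σ is small, the nodes reached from σ through small nodes form the required tree.

Conversely, consider a (d+1)-bushy tree and a d-thick tree at σ. Every common node that is not a leaf of the first has a child in both. Hence the second tree contains a leaf of the first. ■

Let f be any total function. For a node τ, put o_s = M_i(f[s], τ[s]) for s ≤ |τ|. The *cost* of M_i at τ is the sum of two quantities:

* the largest number among these outputs, or 0 if there is none;
* the number of s ≤ |τ| such that o_s ∉ ℕ, or s > 0 and o_s ≠ o_{s−1}.

The cost is nondecreasing along any path Y. It is bounded iff M_i converges with help Y, and then its limit is at least the final output.

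Let p_k(τ) be the kth smallest of the t costs, and put p_k(Y) = sup_s p_k(Y[s]). This is the kth smallest of the limiting costs.

If f ∈ U and Y is a reading of a, some limiting cost is finite and at least ind(f). Therefore

$$p_1(Y)<\infty,\qquad\text{and}\qquad p_k(Y)<\operatorname{ind}(f)\ \Longrightarrow\ k<t\ \text{ and }\ p_{k+1}(Y)<\infty. \tag{1}$$

For d < h, let L(k,d,b) be the set of nodes σ such that p_k ≤ b throughout some d-thick tree at σ. These sets increase with b.

A *(k,d,r)-certificate at σ* is a pair (S,b), where S is an (r+1)-bushy tree at σ with all its leaves in L(k,d,b).

This notion depends on f and on the machines, but not on a. By Lemma 9, a node lies outside L(k,d,b) iff the set {τ : p_k(τ) > b} is (d+1)-big above it. Hence **failure to be a certificate is r.e. in f**, uniformly in all parameters.

▶ **Lemma 10.** *Let T be a d-thick tree at σ such that p_k(Y) < ∞ on every infinite path Y of T. If r ≥ 0 and d+r < h, then there is a (k,d+r,r)-certificate at σ.*

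**Proof.** Put L = ⋃_b L(k,d+r,b). If L is (r+1)-big above σ, then one b serves all the finitely many leaves of a witnessing tree, and we are done.

Otherwise, Lemma 9 gives an r-thick tree at σ that is disjoint from L. Its intersection T₁ with T is (d+r)-thick and has no leaves. For each τ ∈ T₁, the extensions of τ in T₁ form a (d+r)-thick tree at τ. Since τ ∉ L, the function p_k is unbounded on this tree.

Taking successive extensions with larger and larger p_k gives a path Y of T with p_k(Y) = ∞. This contradicts the hypothesis. ■

▶ **Lemma 11.** *Let f ∈ U.*

1. *If r ≥ 0 and 1+r < h, there is a (1,1+r,r)-certificate at the root.*
2. *Suppose that d+1 < h and that a good node σ lies in L(k,d,b) with b < ind(f). Then k < t. Moreover, there is a (k+1,d+1+r,r)-certificate at σ for every r ≥ 0 with d+1+r < h.*

**Proof.** For the first part, apply (1) and Lemma 10 to the tree of good nodes.

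For the second part, intersect a tree witnessing σ ∈ L(k,d,b) with the tree of good extensions of σ. The result is (d+1)-thick, so it has an infinite path. Each such path is a reading Y with p_k(Y) ≤ b < ind(f). Now apply (1) and Lemma 10. ■

### 5.4 Lower bounds

Fix an effective enumeration of all pairs (S,b), where S is a finite set of nodes and b ∈ ℕ.

**Proof of Theorem 4(3).** By Lemma 8, we may work in X_h with h = 2t+2. Suppose that U is the class of all {0,1}-valued recursive functions.

For every binary sequence f, recursive or not, define sets of nodes F_0, …, F_t and a set D(f) ⊆ ℕ. The set F_0 consists of the root. For k = 1, …, t and each σ ∈ F_{k−1}, take the first (k,2k,1)-certificate (S,b) at σ, if there is one. Put the leaves of S into F_k, and put b into D(f). By induction on k,

$$D(f)\text{ is finite for every }f. \tag{2}$$

We claim that

$$\text{for }f\in U,\text{ some }b\in D(f)\text{ satisfies }b\ge\operatorname{ind}(f). \tag{3}$$

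Suppose not. A 2-bushy tree at a good node has a good leaf. So Lemma 11(1), with r = 1, gives a good node in F_1 ∩ L(1,2,b) for some b < ind(f).

Whenever F_k ∩ L(k,2k,b) contains a good node and b < ind(f), Lemma 11(2) applies, since 2k+1 < h. It shows that k < t and, with r = 1, provides a (k+1,2k+2,1)-certificate at that node. The first such certificate yields a good node in F_{k+1} ∩ L(k+1,2k+2,b′) with b′ < ind(f). On reaching k = t we obtain a contradiction, which proves (3).

The statement b ∈ D(f) asserts the existence of a finite chain of first certificates. Being the first certificate is the conjunction of a Π⁰₁ and a Σ⁰₁ condition on f. Hence the statement is uniformly Σ⁰₂. That is, there are uniformly effectively closed sets C_{b,u} with

$$\{f:b\in D(f)\}=\bigcup_u C_{b,u}.$$

There are a binary string γ and a number b₀ such that no C_{b,u} with b > b₀ contains the cylinder of an extension of γ. Otherwise we could choose nested cylinders contained in sets C_{b,u} with larger and larger b. A common point would violate (2).

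Thus, given an extension of γ and a pair (b,u) with b > b₀, a search finds a longer string whose cylinder is disjoint from C_{b,u}. Start from any extension of γ and treat all these pairs in turn. This produces a recursive binary f with D(f) ⊆ {0, …, b₀}. By (3), ind(f) ≤ b₀.

Infinitely many pairwise incompatible starting strings now give infinitely many functions with indices at most b₀. This is impossible. ■

**Proof of Theorem 4(4).** By Lemma 8, we may work in X_h with h = (t+1)(t+2)/2 + 1. For k = 1, …, t, put

$$r_k=t+1-k,\qquad d_0=0,\qquad d_k=d_{k-1}+1+r_k.$$

Then d_t = t + t(t+1)/2 = h−2. Call a (k,d_k,r_k)-certificate at the root a *certificate of level k*.

Let f ∈ U. By Lemma 11(1), a certificate of level 1 exists. We claim that if (S,b) is a certificate of level k with b < ind(f), then k < t and a certificate of level k+1 exists.

Each good non-leaf of S has at least r_k ≥ 1 good children in S. So the good nodes of S form an r_k-bushy tree S₁ whose leaves are leaves of S. Since d_k+1 < h, Lemma 11(2) applies at each leaf of S₁. It gives k < t and a (k+1,d_{k+1},r_{k+1})-certificate at that leaf.

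The trees of these certificates are r_k-bushy, because r_{k+1}+1 = r_k. Attach them to the leaves of S₁ and take the largest of their bounds. The result is a certificate of level k+1, which proves the claim.

Let k be the greatest level at which f has a certificate. By the claim, every certificate (S,b) of that level has b ≥ ind(f).

Now define t machines without help. The kth machine holds the first pair (S,b) not yet seen to fail as a certificate of level k, and runs (F1) with the bound b. Whenever it abandons a pair, it outputs ?. If a certificate of level k exists, this machine eventually holds the first one forever. The machine for the greatest such level therefore identifies f. ■

### 5.5 Reliable and refuting machines

**Proof of Theorem 5(1).** The assertion about R is Theorem 4(1) for t = 1.

For refutability, we arrange the classical diagonalization [9, 4] so that it produces an effectively closed class. Given f, let e = f(0), and let K be the eth partial recursive function from strings to ℕ ∪ {?, #}. Put σ_0 = ⟨e⟩. At stage s, do the following for n = 1, 2, ….

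1. Refute f unless it begins with σ_s0^n or σ_s1^n.
2. Look for β ∈ {0,1} and n′ ≤ n such that K(σ_s) and K(σ_sβ^{n′}) halt within n steps with different values. If they exist, take the least such β, put σ_{s+1} = σ_sβ^n, and go to stage s+1.

Let Z be the class of functions never refuted.

If every stage for e ends, the only member of Z beginning with e is the recursive function ⋃_s σ_s. On this function, K changes its output infinitely often. If stage s never ends, the members beginning with e are σ_s0^∞ and σ_s1^∞. In that case, if K is total, its outputs on both are eventually equal to K(σ_s), so it fails on one of them.

Hence Z ⊆ R, and no machine identifies Z without help. Running this refutation procedure alongside the machine for R refutably Γ-identifies Z. ■

**Proof of Theorem 5(2).** By Lemma 8, we may work in X_4. Let M be the given machine for a class U. Let M₀ be the machine without help constructed in the proof of Theorem 4(4) for t = 1. It identifies U.

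Suppose that M is reliable and that M₀ converges on a total function f. Then M₀ eventually holds a (1,2,1)-certificate (S,b). At a good leaf of S, intersect the witnessing 2-thick tree with the tree of good extensions. The result is 3-thick, so it contains a reading along which the cost of M is at most b.

With this reading, M converges to a number at most b. By reliability, this number is an index of f. So M₀ identifies f by (F1), and M₀ is reliable.

Suppose instead that M refutably identifies U. Put B = {τ : M(f[|τ|], τ) = #}. We show that f ∉ U iff B is 2-big above the root.

If B is 2-big, it contains a good node. Then M refutes f with some reading, so f ∉ U. If B is not 2-big, Lemma 9 gives a 1-thick tree disjoint from B. Its intersection with the tree of good nodes contains a reading with which M does not refute f, so f ∈ U.

The condition that B is 2-big is r.e. in f. We therefore run M₀ and refute as soon as this condition is verified. ■

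## 6 Conclusions and future work

Tolerance of errors in an infinite help word can be combined with reliability or refutability, even at error levels where the word cannot be decoded. For a single machine, the limit is confusion number 3. For a finite confusion number c, identifying all recursive functions takes exactly ⌊c/2⌋ machines, while about √(2c) machines already gain something from the help. The two thresholds first differ for two machines and c = 6.

The lower bounds use convergence to a single index, and they use (F1), which depends on the numbering. We have not determined the thresholds for BC-identification, or for arbitrary non-recursive numberings such as the one in [15].

## References

1. L. Adleman, M. Blum: "Inductive inference and unsolvability"; Journal of Symbolic Logic 56 (1991), 891–900.
2. L. Blum, M. Blum: "Toward a mathematical theory of inductive inference"; Information and Control 28 (1975), 125–155.
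3. J. Case, S. Kaufmann, E. Kinber, M. Kummer: "Learning recursive functions from approximations"; Journal of Computer and System Sciences 55 (1997), 183–196.
4. J. Case, C. Smith: "Comparison of identification criteria for machine inductive inference"; Theoretical Computer Science 25 (1983), 193–220.
5. F. Dorais, J. Hirst, P. Shafer: "Comparing the strength of diagonally nonrecursive functions in the absence of Σ⁰₂ induction"; Journal of Symbolic Logic 80 (2015).
6. P. Elias: "Zero error capacity under list decoding"; IEEE Transactions on Information Theory 34 (1988), 1070–1074.
7. R. Freivalds, R. Wiehagen: "Inductive inference with additional information"; Elektronische Informationsverarbeitung und Kybernetik 15 (1979).
8. R. Freivalds, T. Zeugmann: "On the amount of nonconstructivity in learning recursive functions"; TAMC 2011, Lecture Notes in Computer Science 6648, 332–343.
9. E. M. Gold: "Language identification in the limit"; Information and Control 10 (1967), 447–474.
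10. K. Higuchi, T. Kihara: "Inside the Muchnik degrees II: The degree structures induced by the arithmetical hierarchy of countably continuous functions"; Annals of Pure and Applied Logic 165 (2014); arXiv:1309.1937.
11. S. Jain, E. Kinber, R. Wiehagen, T. Zeugmann: "Learning recursive functions refutably"; ALT 2001.
12. S. Jain, F. Stephan, T. Zeugmann: "On the amount of nonconstructivity in learning formal languages from text"; Information and Computation 281 (2021), 104668.
13. C. Jockusch: "Degrees of functions with no fixed points"; Logic, Methodology and Philosophy of Science VIII, North-Holland (1989), 191–201.
14. M. Khan, J. S. Miller: "Forcing with bushy trees"; Bulletin of Symbolic Logic 23 (2017); arXiv:1503.08870.
15. I. Kucevalovs: "On reliability and refutability in nonconstructive identification"; MEMICS 2010, Selected Papers, OASIcs, 62–68.
16. E. Minicozzi: "Some natural properties of strong identification in inductive inference"; Theoretical Computer Science 2 (1976), 345–360.
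17. Y. Mukouchi, S. Arikawa: "Inductive inference machines that can refute hypothesis spaces"; technical report RIFIS-TR-CS-67, Kyushu University.
18. C. Smith: "The power of pluralism for automatic program synthesis"; Journal of the ACM 29 (1982), 1144–1165.
19. T. Zeugmann, S. Zilles: "Learning recursive functions: A survey"; Theoretical Computer Science 397 (2008), 4–56.
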